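# The Minimax Exponent for Learning from Time-dependent Streaming Data with Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a strongly convex objective can be learned from a time-dependent stream whose individual losses are smooth but not convex. Suppose the objective is $\mu$-strongly convex, each loss has curvature in $[-\ell,L]$, and the average of $n$ consecutive gradients at a fixed parameter has variance $\mathcal O(n^{-2\sigma})$. We prove that the dimension-free minimax mean squared error after $N$ observations is $N^{-2\sigma\omega+o(1)}$, where $\omega\in(0,1)$ solves
$$\omega\int_0^1\frac{x^\omega-(1-x)^\omega}{2x-1}\,dx=\frac{\mu(L+\ell)}{L(\mu+\ell)} .$$
Dependence therefore moves the condition number from the constant of the rate into its exponent. Specifically, (i) the lower bound applies to all estimators, and for $\sigma=1/2$ it persists for reversible Markov chains with spectral gap arbitrarily close to one; (ii) a one-pass method with $\mathcal O(\log N)$ coupled iterates and growing mini-batches attains the exponent; and (iii) for $\ell=L$ and large $\kappa=L/\mu$, the exponent $\omega$ has order $\kappa^{-1/2}$, whereas mini-batch SGD with steps at most $1/L$ is limited to order $\kappa^{-1}$, whatever the batch sizes and averaging.

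## 1 Introduction

In many learning problems, convexity is a property of the expected loss and not of the individual losses. With independent data this distinction is harmless. Stochastic Gradient Descent (SGD) only needs unbiased gradients, and it estimates the minimizer of a strongly convex objective with mean squared error $\mathcal O(1/N)$ in every dimension (Nemirovski et al., 2009).

Guarantees for dependent data usually require the stream to forget its past in a strong sense. Examples are mixing in total variation (Duchi et al., 2012; Dorfman & Levy, 2022; Beznosikov et al., 2023), forgetting that is uniform over the parameter (Fort et al., 2026), and martingale structure (Shen et al., 2026). Under geometric forgetting of this kind, dependence costs constants and logarithms. Time series analysis commonly works with weaker conditions, such as strong ($\alpha$-)mixing or the decay of covariances.

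Godichon-Baggioni, Werge & Wintenberger (2023) study SGD with possibly non-convex losses under short- and long-range dependence, with assumptions motivated by strong mixing. In their dimension-free bounds, dependence is subtracted from the convexity constant, and growing mini-batches recover what was lost. This raises the question of how much convexity is really lost to dependence, and how much any algorithm can recover. We answer it at the level of the exponent of the rate.

**Contributions.**

- **The exact exponent.** The minimax error is $N^{-2\sigma\omega+o(1)}$. The factor $2\sigma$ describes the memory of the gradients, and $\omega<1$ is an explicit function of the three curvature constants.
- **A loss that no algorithm avoids.** Our lower bound allows the estimator to store all loss functions and to compute without limit. It holds under geometric strong mixing with any prescribed rate.
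- **An optimal streaming method.** We couple logarithmically many copies of the parameter so that every mini-batch acts on them as a contraction, although no loss is convex. The coupling matrix is obtained by factorizing one polynomial.
- **Suboptimality of mini-batch SGD.** Growing batches and Polyak–Ruppert averaging do not reach the optimal exponent on ill-conditioned problems, even with quadratic losses.

**Organization.** Section 2 gives the assumptions and the methods. Section 3 states the results and relates them to earlier work. Section 4 concludes. All proofs are in Appendix A.

## 2 Problem Formulation, Assumptions, and Methods

Let $(\xi_i)_{i\ge1}$ be a stationary stream and write $f_i=f(\cdot\,;\xi_i)$. The goal is to estimate
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\{F(\theta)=\mathbb E[f_1(\theta)]\}.$$
The losses are differentiable and $\nabla F=\mathbb E[\nabla f_1]$. Throughout, $0<\mu<L$, $\ell>0$, $\sigma\in(0,1/2]$ and $C_\sigma>0$ are fixed.

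### 2.1 Assumptions on the Objective and the Losses

**Assumption 1 (strong convexity).** $F$ is $\mu$-strongly convex and $\|\theta^*\|\le1$.

**Assumption 2 (curvature of the losses).** For all $\theta,\theta'$ and $i$,
$$-\ell\|\theta-\theta'\|^2\le\langle\nabla f_i(\theta)-\nabla f_i(\theta'),\theta-\theta'\rangle\le L\|\theta-\theta'\|^2 .$$

The case $\ell=L$ is the usual class of losses with $L$-Lipschitz gradients.

### 2.2 Assumption on Gradient Estimates: Short- and Long-range Dependence

**Assumption 3 (gradient noise).** For every deterministic $\theta$ and every $n\ge1$,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla f_i(\theta)-\nabla F(\theta)\Big\|^2\le C_\sigma^2\,n^{-2\sigma}(1+\|\theta\|^2).$$

**Discussion of Assumption 3.** Following Godichon-Baggioni et al. (2023), we speak of short-range dependence when $\sigma=1/2$ and of long-range dependence when $\sigma<1/2$.

Let $\alpha(j)$ be the strong mixing coefficients of the stream. Bounded Hilbert-valued functions $U,U'$ of $\xi_1$ and $\xi_{1+j}$ satisfy
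$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le C\alpha(j)\|U\|_\infty\|U'\|_\infty$$
with an absolute constant $C$ (Dehling & Philipp, 1982). Suppose $\nabla f_i(\theta^*)$ is bounded and Assumptions 1 and 2 hold. Then Assumption 3 holds with $\sigma=1/2$ if $\sum_j\alpha(j)<\infty$, and with $\sigma<1/2$ if $\alpha(j)=\mathcal O(j^{-2\sigma})$. In both cases $C_\sigma$ does not depend on $d$.

Let $\mathcal P_d$ be the class of problems on $\mathbb R^d$ satisfying Assumptions 1–3. The dimension-free minimax risk is
$$\mathcal R_N=\sup_{d\ge1}\ \inf_{\hat\theta}\ \sup_{\mathcal P_d}\ \mathbb E\|\hat\theta-\theta^*\|^2,$$
where $\hat\theta$ is any, possibly randomized, estimator that observes the entire functions $f_1,\dots,f_N$.

### 2.3 Stochastic Streaming Optimization Methods

Split the stream into consecutive mini-batches of sizes $n_1,n_2,\dots$, and let $\bar f_t$ be the average loss in batch $t$. The Stochastic Streaming Gradient method studied by Godichon-Baggioni et al. (2023) is
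$$\textbf{(SSG)}\qquad \theta_t=\theta_{t-1}-\gamma_t\nabla\bar f_t(\theta_{t-1}).$$
Its averaged version (ASSG) returns a convex combination of the iterates.

Our Coupled SSG keeps $k$ iterates, all started at zero. Given a matrix $Z\in\mathbb R^{k\times k}$ and a margin $\eta>0$, it performs
$$\textbf{(CSSG)}\qquad \theta_t^{(j)}=\sum_{i=1}^kZ_{ji}\,T_{\bar f_t}\big(\theta_{t-1}^{(i)}\big),\qquad T_f(\theta)=\frac{(L-\ell)\theta-2\nabla f(\theta)}{L+\ell+2\eta}.$$
It returns $\theta_t^{(k)}$ after the last complete batch. Each observation is used for $k$ gradient evaluations and then discarded.

By Assumption 2, the map $\theta\mapsto\nabla\bar f_t(\theta)-\frac{L-\ell}2\theta$ is $\frac{L+\ell}2$-Lipschitz. Hence $T_{\bar f_t}$ and $T_F$ are contractions with factor
$$\zeta=\frac{L+\ell}{L+\ell+2\eta}<1 .$$

## 3 Convergence Analysis

The results are expressed through
$$\Phi(\omega)=\omega\int_0^1\frac{x^\omega-(1-x)^\omega}{2x-1}\,dx,\qquad \chi=\frac{\mu(L+\ell)}{L(\mu+\ell)}\in(0,1).$$

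**Lemma 1.** *$\Phi$ is an increasing bijection of $(0,1)$. It satisfies $\omega^2\le\Phi(\omega)\le\pi^2\omega^2/4$, and $\Phi(\omega)\sim\pi^2\omega^2/4$ as $\omega\to0$.*

From now on, $\omega=\Phi^{-1}(\chi)$. In particular, $\frac2\pi\sqrt\chi\le\omega\le\sqrt\chi$.

**Theorem 1 (minimax exponent).** *For every $\omega'\in(0,\omega)$ there are $c,C>0$ such that, for all $N\ge2$,*
$$c\,N^{-2\sigma\omega}\le\mathcal R_N\le C\,N^{-2\sigma\omega'} .$$

The upper and lower bounds are Theorems 2 and 3 below.

**Dependence and convexity.** The exponent $\omega$ tends to one as $\ell\to0$, but it is below one for every $\ell>0$. Take $\sigma=1/2$, $\ell=L$ and $\kappa=L/\mu$, so that $\chi=2/(\kappa+1)$. Reaching mean squared error $\epsilon$ then takes $\epsilon^{-1/\omega+o(1)}$ observations, where $1/\omega\sim\pi\sqrt{\kappa/8}$ for large $\kappa$. The effect is already large for mild conditioning. Since $\Phi(1/2)=1-\log(1+\sqrt2)/\sqrt2\approx0.377$, we have $\omega<1/2$ once $\kappa>4.31$.

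### 3.1 Coupled Stochastic Streaming Gradients

Fix $\omega'\in(0,\omega)$ and put
$$\bar L=L+\eta,\qquad\bar\ell=\ell+\eta,\qquad\mu'=\frac{\mu\bar L}{\bar L-\mu},\qquad\ell'=\frac{\bar\ell\bar L}{\bar L+\bar\ell}.$$
As $\eta\to0$ we have $\mu'/(\mu'+\ell')\to\chi$. We fix $\eta$ so small that $\Phi(\omega')<\mu'/(\mu'+\ell')$.

**Lemma 2 (coupling matrix).** *There exist $q>1$ and $A>0$ with the following property. Let $s=q^{-\omega'}$ and $w_j=(sq)^{-j}$. For every $k\ge1$ there is $K\in\mathbb R^{k\times k}$ such that, for all real $u_0,\dots,u_k$ and $y=(u_0-u_j)_{j=1}^k$,*
$$\sum_{j=1}^kw_jy_j(Ky)_j\ge\ell'\sum_{j=1}^kw_jy_j^2,\tag{1}$$
$$\sum_{j=1}^ks^{-j}(u_j-su_{j-1})\big(\mu'u_j-(Ky)_j\big)\ge As^{-k}u_k^2-\mu'u_0^2.\tag{2}$$

The proof constructs $K$, which depends neither on the data nor on $d$. We run CSSG with
$$k=\Big\lceil\frac{2\sigma\log N}{\log q}\Big\rceil,\quad n_t=\lceil\zeta^{-t}\rceil,\quad Z=(I+K_0)^{-1}(I-K_0),\quad K_0=\frac{\bar L+\bar\ell}{\bar L^2}(K-\ell'I).\tag{3}$$

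**Theorem 2 (CSSG).** *Under Assumptions 1–3, the output $\hat\theta$ of CSSG with parameters (3) satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le CN^{-2\sigma\omega'},$$
*where $C$ depends only on $\mu,\ell,L,\sigma,C_\sigma,\omega'$.*

**Sketch of proof.** Inequality (1) makes $Z$ non-expansive in a weighted norm, so every mini-batch contracts. The noise can then be evaluated at the deterministic fixed point of the population recursion, where Assumption 3 applies. This gives the last copy a mean squared fluctuation of order $N^{-2\sigma}q^{(1-\omega')k}$. Inequality (2) shows that its squared bias is of order $q^{-\omega'k}$. The choice of $k$ balances the two.

**Related work.** Trade-offs between speed and sensitivity to errors are studied by Devolder et al. (2014), Hardt et al. (2016), Attia & Koren (2021) and Van Scoy & Lessard (2021). Our bias estimate uses the interpolation inequality of Taylor et al. (2017), summed as in the weighted off-by-one constraint of Lessard et al. (2016). The new step is to satisfy (1) and (2) simultaneously up to the information-theoretic threshold.

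### 3.2 A Lower Bound for All Estimators

**Theorem 3 (lower bound).**

*(a) There are $c,C>0$ such that, for every $N\ge2$ and some $d\le N^C$, every estimator has $\mathbb E\|\hat\theta-\theta^*\|^2\ge cN^{-2\sigma\omega}$ on some problem in $\mathcal P_d$.*

*(b) Let $\sigma=1/2$ and $\rho\in(0,1)$. There is $c>0$ such that, for every $N\ge2$ and some $d$, every estimator has $\mathbb E\|\hat\theta-\theta^*\|^2\ge cN^{-\omega}$ on a problem in $\mathcal P_d$ with two further properties. The stream is a stationary reversible finite Markov chain with all non-trivial eigenvalues in $[-\rho,\rho]$, and $\|\nabla f_i(\theta^*)\|\le1$.*

**Sketch of proof.** The minimizer is close to a weighted sum of tensor powers $a^{\otimes p}$ of a hidden unit vector $a$, with squared weights of order $p^{-1-\omega}$. The data determine $a$ only up to an angle $N^{-\sigma}$, so the levels $p\ge N^{2\sigma}$ cannot be recovered. They carry mass of order $N^{-2\sigma\omega}$. Each loss treats all candidates for $a$ symmetrically, so inspecting the whole function does not help. The equation $\Phi(\omega)=\chi$ is what makes this symmetry compatible with Assumption 2.

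**Strong mixing versus $\beta$-mixing.** The chains in (b) have $\alpha(j)\le\rho^j$. By Theorem 2 and Section 2.2, the minimax exponent is therefore exactly $\omega$ over streams satisfying Assumptions 1 and 2, $\|\nabla f_i(\theta^*)\|\le1$ and $\alpha(j)\le\rho^j$. This is true for every $\rho\in(0,1)$.

Under geometric $\beta$-mixing the exponent is one. Keeping one observation in every $C\log N$, coupling with an independent sample (Berbee, 1979) and running projected SGD gives $\mathcal O(\log N/N)$.

**Related work.** Earlier lower bounds for Markovian data establish multiplicative factors given by a mixing or hitting time (Duchi et al., 2012; Bresler et al., 2020; Even, 2023; Beznosikov et al., 2023). They leave the exponent of $N$ unchanged. Our construction borrows chain-like hard functions and random rotations from oracle complexity (Nemirovski & Yudin, 1983; Drori & Taylor, 2022). Losses whose curvature acts on sample-dependent subspaces appear in Shalev-Shwartz et al. (2009).

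**Fixed and random parameters.** Godichon-Baggioni et al. (2023) apply their dependence assumption at the random iterate $\theta_{t-1}$, whereas strong mixing yields it at a fixed $\theta$. If it transferred with dimension-free constants, their Theorem 1 with almost linearly growing batches would give a rate close to $N^{-1/2}$ for the chains in (b). This is impossible when $\omega<1/2$. Their theorem is not contradicted, but its hypothesis cannot be obtained from strong mixing uniformly in the dimension.

**Scope.** The hard problems depend on $N$, so Theorem 3 does not concern the asymptotics of one fixed problem. In (a), the mixing coefficients are not controlled uniformly in $N$. In (b), the dimension is at least exponential in $N$.

### 3.3 Stochastic Streaming Gradients and Their Averages

**Proposition 1 (SSG/ASSG).** *Let*
$$\omega_0=\frac{\log\big(L/(L-\mu)\big)}{\log\big((L+\ell)/(L-\mu)\big)} .$$
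*In each setting of Theorem 3, there is $c>0$ such that for every $N\ge2$ some problem with quadratic losses has the following property. Run SSG from zero on $N$ observations, with any batch sizes and any steps $\gamma_t\in[0,1/L]$. Every convex combination of the iterates has mean squared error at least $cN^{-2\sigma\omega_0}$. The batches, steps and weights may depend on the data.*

For $\ell=L$ and $\kappa\to\infty$, we have $\omega_0\sim1/(\kappa\log2)$, while $\omega\sim\sqrt{8/\kappa}/\pi$. The familiar gap between $\kappa$ and $\sqrt\kappa$ in iteration counts reappears here as a gap between statistical exponents.

## 4 Conclusions and Future Work

With non-convex losses, dependence and conditioning jointly determine the exponent of the learning rate. We identified this exponent and gave a one-pass method that attains it.

**Future perspectives.** (a) Our upper bound loses a factor $N^{o(1)}$, which may be removable. (b) CSSG uses $N$, $\sigma$ and the curvature constants; an adaptive version would be valuable. (c) We do not know whether Theorem 3(b) holds in polynomial dimension. (d) Additional structure, such as Lipschitz Hessians, may improve the exponent.

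## A Proofs

Auxiliary notation in the upper bound (A.2–A.3) is independent of that in the lower bounds (A.4–A.6).

### A.1 Three Identities and the Proof of Lemma 1

In this subsection $\omega\in(0,1)$ is arbitrary. Put $c_\omega=\int_0^\infty x^{-\omega}e^{-x}dx$. Let $X,X'$ be independent with density $\omega(1+x)^{-1-\omega}$ on $(0,\infty)$. Then
$$\mathbb EX^{\omega-1}=1,\qquad\mathbb E(X+X')^{\omega-1}=\Phi(\omega),\qquad\int_0^1\mathbb E(1-t+tX)^{\omega-1}dt=\frac{\Phi(\omega)}\omega.\tag{4}$$
The first identity is a Beta integral. For the second, substituting $x=1/(1+X)$ and $y=1/(1+X')$ gives
$$\mathbb E(X+X')^{\omega-1}=\omega^2\int_0^1\!\!\int_0^1(x+y-2xy)^{\omega-1}dx\,dy,$$
and integrating in $y$ gives $\Phi(\omega)$. The substitution $t=1/(1+x')$ reduces the third identity to the second.

Since $0\le x+y-2xy\le1$, the ratio $\Phi(\omega)/\omega^2$ is continuous and non-increasing. It tends to $1$ as $\omega\to1$, and to $\int_0^1\frac{\log(x/(1-x))}{2x-1}dx=\pi^2/4$ as $\omega\to0$.

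For $x>1/2$, the derivative of $\omega(x^\omega-(1-x)^\omega)$ in $\omega$ is $\phi(x^\omega)-\phi((1-x)^\omega)$, where $\phi(z)=z(1+\log z)$. It is positive because $\phi$ is convex, $\phi(0)=0$ and $\phi(x^\omega)>0$. By symmetry about $x=1/2$, $\Phi$ is strictly increasing. ∎

### A.2 Proof of Lemma 2

**Step 1: choice of $q$.** For $q>1$ and $s=q^{-\omega'}$, define
$$Y(x)=\sum_{n\ge0}(1-s)s^n\prod_{i=0}^n\frac1{1+q^ix},\qquad x\ge0.$$
This function is decreasing and satisfies $(1+x)Y(x)=1-s+sY(qx)$. Hence $Y(x)\le(1-s)/(x+1-s)$. With $h=\log q$, it follows that $Y(hx)\le\min(1,1/x)$.

Let $\mathcal Z$ be exponential with rate $\omega'$ and let $E_0,E_1,\dots$ be standard exponentials, all independent. Then
$$Y(hx)=\mathbb Ee^{-x\tau_h},\qquad\tau_h=h\sum_{i=0}^{\lfloor\mathcal Z/h\rfloor}e^{hi}E_i .$$
Given $\mathcal Z$, the mean of $\tau_h$ tends to $e^{\mathcal Z}-1$ and its variance tends to zero as $h\to0$. The variable $e^{\mathcal Z}-1$ has the law of $X$ in (4), with parameter $\omega'$. Put $I_p=\int_0^\infty x^{-\omega'}Y(hx)^pdx$. Dominated convergence and (4) give $I_1\to c_{\omega'}$ and $I_2\to c_{\omega'}\Phi(\omega')$. So for all $q$ close to one,
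$$\chi_1:=qI_2/I_1<\mu'/(\mu'+\ell').$$
We choose such a $q$ that also satisfies
$$\sum_{n=0}^{j-1}q^{-\omega'n}\prod_{i=1}^n(1-q^i)^{-1}\ne0\qquad\text{for all }j\ge1.\tag{5}$$
Each of these sums is analytic in $q>1$ and tends to one at infinity, so (5) excludes only countably many values. Set $A=\mu'-(\mu'+\ell')\chi_1>0$.

**Step 2: a scalar inequality.** Write $(\partial u)_j=q^j(u_j-su_{j-1})$, so that
$$w_j(\partial u)_j=s^{-j}u_j-s^{-(j-1)}u_{j-1}.$$
Define rational functions of $\lambda$ by
$$y_0(\lambda)=0,\qquad y_j(\lambda)=\frac{1-s+sy_{j-1}(\lambda)}{1+\lambda q^{-j}},\qquad u_j(\lambda)=1-y_j(\lambda).$$
They satisfy $\partial u(\lambda)=\lambda y(\lambda)$. Telescoping gives
$$\sum_{j=1}^kw_j\lambda y_j(\lambda)=s^{-k}u_k(\lambda)-1.\tag{6}$$

Fix $\lambda>0$ and let $Y_j=Y(\lambda q^{-j})$ for $j\in\mathbb Z$. These numbers obey the same recursion as $y_j(\lambda)$. Therefore $0\le y_j(\lambda)\le Y_j\le1$ for $j\ge0$, and $\sum_{j\le k}w_j\lambda Y_j=s^{-k}(1-Y_k)$.

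Put $x_j=\lambda q^{-j}/h$. Since $Y$ is decreasing, comparison with the integrals over $[x_j,qx_j]$ and $[x_j/q,x_j]$ gives
$$I_p\le(q-1)\sum_{j\in\mathbb Z}x_j^{1-\omega'}Y_j^p\le qI_p .$$
As $w_j$ is proportional to $x_j^{1-\omega'}$, the mean of $(Y_j)_{j\in\mathbb Z}$ under the weights $w_jY_j$ is at most $\chi_1$. Restricting to $j\le k$ can only lower this mean, because $Y_j$ increases with $j$. Thus
$$\sum_{j=1}^kw_j\lambda y_j(\lambda)^2\le\sum_{j\le k}w_j\lambda Y_j^2\le\chi_1s^{-k}(1-Y_k)\le\chi_1s^{-k}u_k(\lambda).$$
Combining this with (6) and $u_k\ge u_k^2$, we obtain for all $\lambda\ge0$
$$\Psi(\lambda):=\sum_{j=1}^kw_j\lambda y_j(\lambda)\big(\mu'u_j(\lambda)-\ell'y_j(\lambda)\big)+\mu'-As^{-k}u_k(\lambda)^2\ge0 .$$

**Step 3: factorization.** Let $\Pi(\lambda)=\prod_{j=1}^k(1+\lambda q^{-j})$. The poles of $y_j$ lie in $\{-q,\dots,-q^j\}$, and (5) says that $-q^j$ is a pole. Hence $\Pi y_1,\dots,\Pi y_k$ form a basis of the polynomials of degree at most $k-1$. Likewise, $\Pi u_0,\dots,\Pi u_k$ form a basis of those of degree at most $k$.

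By the Markov–Lukács theorem, a polynomial of degree at most $2k$ that is non-negative on $[0,\infty)$ equals $P_1^2+\lambda P_2^2$, with $\deg P_1\le k$ and $\deg P_2\le k-1$. Applying this to $\Pi^2\Psi$ gives $\mathbf a\in\mathbb R^{k+1}$ and $\mathbf b\in\mathbb R^k$ with
$$\Psi(\lambda)=(\mathbf a^\top u(\lambda))^2+\lambda(\mathbf b^\top y(\lambda))^2 .$$

For general $u\in\mathbb R^{k+1}$, with $y_j=u_0-u_j$, consider the quadratic form
$$\mathcal D(u)=\sum_{j=1}^kw_j(\partial u)_j(\mu'u_j-\ell'y_j)-(\mathbf b^\top\partial u)(\mathbf b^\top y)+\mu'u_0^2-As^{-k}u_k^2-(\mathbf a^\top u)^2 .$$
It vanishes at every $u(\lambda)$. Denote its symmetric bilinear form by $\mathcal D(\cdot,\cdot)$. Then $\Pi(\lambda)\Pi(\lambda')\mathcal D(u(\lambda),u(\lambda'))$ is a symmetric polynomial of degree at most $k$ in each variable, and it vanishes on the diagonal. Its quotient by $\lambda-\lambda'$ is antisymmetric, of degree at most $k-1$ in each variable. So there is an antisymmetric matrix $S$ with
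$$\mathcal D(u(\lambda),u(\lambda'))=\tfrac12(\lambda-\lambda')\,y(\lambda)^\top Sy(\lambda').$$
The right side is the bilinear form of $u\mapsto(\partial u)^\top Sy$ evaluated at the same pair. The vectors $u(\lambda)$ span $\mathbb R^{k+1}$, so $\mathcal D(u)=(\partial u)^\top Sy$ for all $u$.

Let $W=\operatorname{diag}(w_1,\dots,w_k)$ and define
$$K=\ell'I+W^{-1}(\mathbf b\mathbf b^\top+S).$$
The two sides of (1) differ by $(\mathbf b^\top y)^2$, and the two sides of (2) differ by $(\mathbf a^\top u)^2$. ∎

### A.3 Proof of Theorem 2

Inequalities (1) and (2) extend coordinatewise to vectors in $\mathbb R^d$. On $(\mathbb R^d)^k$ use the norm $\|x\|_w^2=\sum_jw_j\|x_j\|^2$. Since $w_j=q^{-(1-\omega')j}$, the sum $\sum_jw_j$ is bounded independently of $k$.

By (1), $\langle x,K_0x\rangle_w\ge0$. Hence $I+K_0$ is invertible and $\|(I-K_0)x\|_w\le\|(I+K_0)x\|_w$, so $Z$ is non-expansive. Applying $T_f$ to each copy, the maps $ZT_F$ and $ZT_{\bar f_t}$ are $\zeta$-contractions. Let $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ be the fixed point of $ZT_F$. Since $\|\nabla F(0)\|\le L$,
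$$\|\vartheta\|_w\le\|ZT_F(0)\|_w/(1-\zeta)\le C .$$

**Fluctuation.** Let $e_t^2=\mathbb E\|(\theta_t^{(j)})_j-\vartheta\|_w^2$. The point $\vartheta$ is deterministic. Minkowski's inequality, stationarity and Assumption 3 therefore give
$$e_t\le\zeta e_{t-1}+\big(\mathbb E\|T_{\bar f_t}(\vartheta)-T_F(\vartheta)\|_w^2\big)^{1/2}\le\zeta e_{t-1}+C\zeta^{\sigma t}.$$
Thus $e_t\le C\zeta^{\sigma t}$. For the last complete batch we have $N\le C\zeta^{-t}$, so
$$\mathbb E\|\hat\theta-\vartheta_k\|^2\le CN^{-2\sigma}q^{(1-\omega')k}.\tag{7}$$

**Bias.** Let $\vartheta_0$ be the fixed point of the contraction $\nabla F/\bar L$, and let $\vartheta_*=\theta^*$. For $j\in\{*,0,\dots,k\}$ put
$$g_j=\nabla F(\vartheta_j),\qquad y_j=\vartheta_j-g_j/\bar L,\qquad u_j=\theta^*-y_j .$$
Then $u_*=0$, $u_0=\theta^*$ and $y_j=u_0-u_j$. Since $\nabla F$ is $L$-Lipschitz,
$$\|u_j\|\ge(1-L/\bar L)\|\vartheta_j-\theta^*\|.\tag{8}$$
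The equation $(I+K_0)\vartheta=(I-K_0)T_F(\vartheta)$ reads $g+\bar\ell\vartheta+\bar LK_0y=0$. Substituting $\vartheta=y+g/\bar L$ gives $g_j=-(Ky)_j$ for $1\le j\le k$.

Put $\phi_j=F(\vartheta_j)-\|g_j\|^2/(2\bar L)$. The interpolation inequality for $\mu$-strongly convex, $\bar L$-smooth functions (Taylor et al., 2017) can be written
$$\phi_i\ge\phi_j+\langle g_j,y_i-y_j\rangle+\tfrac{\mu'}2\|y_i-y_j\|^2 .$$
With $h_j=\phi_j-F(\theta^*)-\frac{\mu'}2\|u_j\|^2$, this becomes
$$\langle g_j+\mu'u_j,\,u_j-u_i\rangle\le h_i-h_j .$$
Taking $j=*$ shows that $h_i\ge h_*=0$. Combining $i=j-1$ and $i=*$ with weights $s$ and $1-s$ gives
$$\langle\mu'u_j-(Ky)_j,\,u_j-su_{j-1}\rangle\le sh_{j-1}-h_j .$$
Multiply by $s^{-j}$, sum over $j$, and apply (2):
$$As^{-k}\|u_k\|^2\le h_0+\mu'\|\theta^*\|^2 .$$
By (8), $h_0\le\frac L2\|\vartheta_0-\theta^*\|^2\le C$. Using (8) again, $\|\vartheta_k-\theta^*\|^2\le Cq^{-\omega'k}$. Together with (7) and $N^{2\sigma}\le q^k\le qN^{2\sigma}$, this proves the theorem. ∎

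### A.4 An Extremal Convex Function

Set
$$M=L+\ell,\qquad m=\frac{(\mu+\ell)M}{L-\mu},\qquad\tilde\ell=\frac{\ell M}L .$$
Then $mM/(m+M)=\mu+\ell$ and $m-\tilde\ell=\chi m$.

We work in the Hilbert space of square-summable sequences indexed by $p\ge1$. Let $e_1$ be the first basis vector, let $D_t=\operatorname{diag}(t^p)$, and let $x^*_p=p^{-(1+\omega)/2}$.

**Lemma 3.** *There are $B>0$ and a proper, closed, $m$-strongly convex function $G_0$ such that*
$$G_0(D_tc)\le G_0(c)\quad\text{for all }c\text{ and }t\in[0,1],\qquad g^*:=\tilde\ell x^*+Be_1\in\partial G_0(x^*).$$

*Proof.* Write $x(u)=D_{e^{-u}}x^*$, $\psi(u)=\langle x^*,x^*-x(u)\rangle$ and $\langle c,c'\rangle_+=\sum_pp\,c_pc'_p$. Then $\psi'(u)=\sum_pp^{-\omega}e^{-up}$ and $\langle x(u),x(u')\rangle_+=\psi'(u+u')$. Comparison with an integral gives
$$c_\omega u^{\omega-1}-\frac1{1-\omega}\le\psi'(u)\le c_\omega u^{\omega-1}.\tag{9}$$

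For a finitely supported probability $\nu$ on $[0,\infty)$, define
$$x_\nu=\int x(u)\,\nu(du),\qquad A_t=\int_{u>t}x(u-t)\,\nu(du),\qquad S_t=\nu((t,\infty)),$$
$$\mathcal I(\nu)=\int_0^\infty\frac{\|A_t\|_+^2}{S_t}\,dt,$$
with $0/0=0$. The functional $\mathcal I$ is finite by (9). It is convex because $(A,S)\mapsto\|A\|_+^2/S$ is convex.

Translating $\nu$ by $r\ge0$ replaces $x_\nu$ by $D_{e^{-r}}x_\nu$ and increases $\mathcal I$ by
$$\int_0^r\|D_{e^{-t}}x_\nu\|_+^2\,dt=\tfrac12\big(\|x_\nu\|^2-\|D_{e^{-r}}x_\nu\|^2\big).$$
So $\mathcal I(\nu)+\frac12\|x_\nu\|^2$ is invariant under these translations.

Next let $Y_t=\mathbb E\,x(tX)$, with $X$ as in (4). For $t\le1$ use
$$\|A_t\|_+^2/S_t\ge2\langle A_t,Y_t\rangle_+-S_t\|Y_t\|_+^2,$$
and for $t>1$ use non-negativity. This gives $\mathcal I(\nu)\ge\int\mathcal J\,d\nu$, where
$$\mathcal J(u)=\int_0^{\min(u,1)}\Big[2\,\mathbb E\psi'(u-t+tX)-\mathbb E\psi'\big(t(X+X')\big)\Big]dt .$$
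For $u\le1$, relations (4) and (9) and the equation $\Phi(\omega)=\chi$ yield
$$\mathcal J(u)\ge\chi\,\frac{c_\omega u^\omega}\omega-\frac{2u}{1-\omega}\ge\chi\psi(u)-\frac{2u}{1-\omega}.$$
For $u>1$, we have $\mathcal J(u)\ge-c_\omega/\omega$ and $\psi(u)\le\|x^*\|^2$. Hence, for some $B>0$,
$$m\mathcal J(u)\ge\chi m\psi(u)-B(1-e^{-u})\qquad\text{for all }u\ge0 .$$
Since $1-e^{-u}=\langle e_1,x^*-x(u)\rangle$, it follows that
$$m\mathcal I(\nu)\ge\langle Be_1-\chi mx^*,\,x_\nu-x^*\rangle,$$
with equality for the point mass at zero.

Let $H$ be the lower semicontinuous hull of the convex function $c\mapsto\inf\{m\mathcal I(\nu):x_\nu=c\}$, and put $G_0=H+\frac m2\|\cdot\|^2$. The last display shows that $G_0$ is proper and that $g^*\in\partial G_0(x^*)$. Translation invariance gives $G_0(D_tc)\le G_0(c)$ for $t\in(0,1]$, an inequality preserved when taking the hull. The case $t=0$ follows by lower semicontinuity. ∎

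### A.5 Proof of Theorem 3

Let $\varepsilon=c_0/N$, where $c_0$ is a small constant. Constants in $\mathcal O(\cdot)$ depend only on $\mu,\ell,L$ and, in case (b), on $\rho$.

**Step 1: a smooth finite-dimensional profile.** Let
$$G_1(c)=\min_{c'}\Big\{G_0(c')+\frac{\|c-c'\|^2}{2\varepsilon}\Big\}.$$
This Moreau envelope is $\varepsilon^{-1}$-smooth, and strongly convex with modulus $m/(1+\varepsilon m)\ge m-\varepsilon m^2$. Its gradient at $x^*+\varepsilon g^*$ is $g^*$. Since $\|D_t\|\le1$, it does not increase under $D_t$.

Put $k=\lceil\varepsilon^{-4/\omega}\rceil$, and let $G$ be the restriction of $G_1-G_1(0)+\varepsilon m^2\|\cdot\|^2$ to the first $k$ coordinates. Then $G$ is $(m+\varepsilon m^2)$-strongly convex and $M_1$-smooth, where $M_1=\varepsilon^{-1}+2\varepsilon m^2$. Moreover,
$$G(D_tc)\le G(c)-\varepsilon m^2(1-t^2)\|c\|^2,\qquad t\in[0,1].\tag{10}$$
In particular, the minimum of $G$ is $G(0)=0$.

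Let $x^\circ$ consist of the first $k$ coordinates of $x^*+\varepsilon g^*$, and let $g^\circ=\nabla G(x^\circ)$. The discarded coordinates have norm $\mathcal O(\varepsilon^2)$, so
$$\|x^\circ-x^*\|+\|g^\circ-g^*\|=\mathcal O(\varepsilon).\tag{11}$$

Define
$$m_2=m+\tfrac12\varepsilon m^2,\qquad m_3=\frac{m_2M}{m_2+M},\qquad\delta=m_3-(\mu+\ell),\qquad\tau=\frac{\delta^2}{4km_2^2},$$
$$\eta_0=\tfrac14\varepsilon m^2\|x^\circ\|^2,\qquad R_0=2\|x^\circ\|,\qquad R_1=R_0\Big(1+\frac{4M_1}M\Big),\qquad r_0=\frac{\varepsilon m^2\tau\eta_0}{M_1^2R_0},$$
$$\varphi=\min\Big\{\varepsilon^2,\ \frac\delta{2m_3(1+2R_1^2/r_0^2)}\Big\}.$$
Here $\delta$ is of order $\varepsilon$. Both $k$ and $1/\varphi$ are therefore bounded by a fixed power of $N$.

**Step 2: the stream.** Take a finite set $\mathcal V$ and a Euclidean space with orthonormal basis $\{a\}\cup\{z_v:v\in\mathcal V\}$. We define a stationary chain $(v_i)$ with uniform marginal, subspaces $V_v$, an amplitude $\varsigma$ and an event $\mathcal E$.

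- *Case (a).* Take $|\mathcal V|=\lceil1/\varphi\rceil$. At each step, the chain is redrawn uniformly with probability $1/N$ and otherwise stays put. Let $V_v=\operatorname{span}(a,z_v)$ and $\varsigma=N^{-\sigma}$. Let $\mathcal E=\{v_1=\dots=v_N\}$.
- *Case (b).* For some fixed degree, there are arbitrarily large regular graphs whose random walks have all non-trivial eigenvalues in $[-\rho,\rho]$ (Lubotzky et al., 1988). Take one so large that every ball of radius $N$ contains at most $\varphi|\mathcal V|$ vertices, and let $(v_i)$ be its random walk. Let $V_v=\operatorname{span}(a,z_u:\operatorname{dist}(u,v)\le N)$ and $\varsigma=1$. Let $\mathcal E$ be the sure event.

Write $\mathcal S=\{v_1,\dots,v_N\}$. In both cases $\mathbb P(\mathcal E)\ge1/e$, and on $\mathcal E$,
$$z_u\in V_v\ \text{ for all }u,v\in\mathcal S,\qquad\varsigma^2/|\mathcal S|\ge N^{-2\sigma}.\tag{12}$$

For a unit vector $b$ and $c\in\mathbb R^k$, let $J_bc=(c_pb^{\otimes p})_{p\le k}$. The map $J_b$ is an isometry, and $J_b^*J_{b'}=D_{\langle b,b'\rangle}$. Let $\mathcal H_v=\bigoplus_{p=1}^k\operatorname{Sym}^p(V_v)$. The parameter space is $\mathcal H=\sum_v\mathcal H_v$. In case (a), its dimension is at most $|\mathcal V|k(k+1)\le N^C$.

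Let $P_v$ be the orthogonal projection onto $\mathcal H_v$, and let $E_v=P_v-J_aJ_a^*$. The projections $E_v$ are diagonal in the basis of symmetrized monomials. A monomial in the range of $E_v$ contains some $z_u$, and each $z_u$ lies in at most a fraction $\varphi$ of the spaces $V_v$. Writing $\mathbb E_v$ for the uniform average over $v$, we get
$$\mathbb E_v\|E_v\theta\|^2\le\varphi\|\theta\|^2 .\tag{13}$$

**Step 3: the losses.** Let $w_v=a+\varsigma z_v$, viewed in the first tensor level. The candidates for $a$ in state $v$ are
$$\mathcal A_v=\{b\in V_v:\|b\|=1,\ \langle b,w_v\rangle=1\}.$$
We have $a\in\mathcal A_v$, and $\langle a,b\rangle=1-\varsigma\langle z_v,b\rangle\in[0,1]$ for every $b\in\mathcal A_v$. On $\mathcal H$ define
$$Q(x)=\max\Big\{\eta_0+\tfrac{m_2}2\|x\|^2,\ M_1\big(\|x\|^2-\|x^\circ\|^2\big)\Big\},$$
$$G_v(x)=\max\Big\{Q(x),\ \sup_{b\in\mathcal A_v}G(J_b^*x)+\tfrac{m_2}2\|x-P_vx\|^2\Big\},$$
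$$\tilde G_v(\theta)=\min_x\Big\{G_v(x)+\tfrac M2\|\theta-x\|^2\Big\},$$
$$f_v(\theta)=\tilde G_v(\theta)-\tfrac\ell2\|\theta\|^2-\tfrac{BL}M\langle w_v,\theta\rangle .$$
The function $\tilde G_v$ is convex and $M$-smooth, so $f_v$ satisfies Assumption 2. Let $F=\mathbb E_vf_v$.

Denote by $x_v(\theta)$ the minimizer in the definition of $\tilde G_v$. The map $x_v$ is non-expansive, and
$$\nabla\tilde G_v(\theta)=M(\theta-x_v(\theta))\in\partial G_v(x_v(\theta)).$$

For comparison, let
$$G_\infty(x)=\max\Big\{Q(x),\ G(J_a^*x)+\tfrac{m_2}2\|x-J_aJ_a^*x\|^2\Big\},$$
with envelope $\tilde G_\infty$ defined in the same way. If $E_vx=0$, then $J_b^*x=D_{\langle a,b\rangle}J_a^*x$ for $b\in\mathcal A_v$. By (10), $G_v=G_\infty$ on $\ker E_v$, and neither function increases under the projection $I-E_v$. Their proximal maps therefore preserve $\ker E_v$ and coincide there. Comparing $\theta$ with $(I-E_v)\theta$ gives
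$$\|E_vx_v(\theta)\|\le\|E_v\theta\|,\qquad\|\nabla\tilde G_v(\theta)-\nabla\tilde G_\infty(\theta)\|\le2M\|E_v\theta\|.\tag{14}$$

**Step 4: $F$ is $\mu$-strongly convex.** Call $b\in\mathcal A_v$ *near* if $1-\langle a,b\rangle^2\le\tau$. We claim that on the open set
$$\Omega_v=\{x:\|E_vx\|<r_0\}\cup\{x:\|x\|>R_0\},$$
the function $G_v$ is unchanged when the supremum is restricted to near candidates.

If $\|x\|>R_0$, every candidate term is at most $\frac{M_1}2\|x\|^2\le Q(x)$. Otherwise, let $c=J_a^*x$ and let $b$ not be near. We have $\|J_b^*x-D_{\langle a,b\rangle}c\|\le r_0$, and $G$ is $M_1R_0$-Lipschitz on the ball of radius $R_0$. By (10),
$$G(J_b^*x)\le G(c)-\varepsilon m^2\tau\big(\|c\|^2-\eta_0/M_1\big).$$
If $\|c\|^2\ge\eta_0/M_1$, the candidate $a$ dominates $b$. If not, then $G(c)\le\eta_0/2$, so $G(J_b^*x)\le\eta_0$ and $Q$ dominates the term of $b$. This proves the claim.

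For a near candidate,
$$\|J_bJ_b^*-J_aJ_a^*\|=\big(1-\langle a,b\rangle^{2k}\big)^{1/2}\le\sqrt{k\tau}=\frac\delta{2m_2}.$$
Hence $Q$ and every near term remain convex after subtracting $\frac{m_2}2\|(I-E_v)x\|^2-\frac\delta4\|x\|^2$. So does their supremum.

Fix $\theta,\theta'$, and let $\Delta\theta,\Delta x,\Delta g$ denote the differences of the points, of their images under $x_v$, and of their gradients under $\tilde G_v$. If $x_v(\theta),x_v(\theta')\in\Omega_v$, then
$$\begin{aligned}\langle\Delta g,\Delta\theta\rangle&=\langle\Delta g,\Delta x\rangle+M\|\Delta\theta-\Delta x\|^2\\&\ge m_2\|(I-E_v)\Delta x\|^2-\tfrac\delta2\|\Delta x\|^2+M\|\Delta\theta-\Delta x\|^2\\&\ge m_3\|(I-E_v)\Delta\theta\|^2-\tfrac\delta2\|\Delta\theta\|^2 .\end{aligned}$$
For all other $v$, convexity gives $\langle\Delta g,\Delta\theta\rangle\ge0$.

These other states are rare. We have $0\le G_v\le4M_1R_0^2$ on the ball of radius $2R_0$, so subgradients on the ball of radius $R_0$ have norm at most $4M_1R_0$. Thus $x_v(\theta)\notin\Omega_v$ forces $\|\theta\|\le R_1$. By (14), it also forces $\|E_v\theta\|\ge r_0$. By (13) and Markov's inequality, this happens for at most a fraction $\varphi R_1^2/r_0^2$ of the states. The same holds for $\theta'$. Therefore
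$$\mathbb E_v\langle\Delta g,\Delta\theta\rangle\ge\Big[m_3\Big(1-\varphi-\frac{2\varphi R_1^2}{r_0^2}\Big)-\frac\delta2\Big]\|\Delta\theta\|^2\ge(\mu+\ell)\|\Delta\theta\|^2 .$$
So $F$ is $\mu$-strongly convex on all of $\mathcal H$.

**Step 5: the minimizer and the noise.** Let $c^\circ=x^\circ+g^\circ/M$ and $\theta^\circ=J_ac^\circ$. We have $G_v\ge G\circ J_a^*$. Equality holds at $J_ax^\circ$, by (10) and because
$$Q(J_ax^\circ)=\tfrac12(m+\varepsilon m^2)\|x^\circ\|^2\le G(x^\circ).$$
Hence $J_ag^\circ\in\partial G_v(J_ax^\circ)$, and so $\nabla\tilde G_v(\theta^\circ)=J_ag^\circ$. By (11),
$$\nabla f_v(\theta^\circ)=\frac LM\big[J_a(g^\circ-\tilde\ell x^\circ)-Bw_v\big]=-\frac{BL}M\varsigma z_v+\mathcal O(\varepsilon).$$
Since $\|\mathbb E_vz_v\|=|\mathcal V|^{-1/2}\le\varepsilon$, strong convexity gives
$$\|\theta^*-\theta^\circ\|=\mathcal O(\varepsilon).\tag{15}$$
In particular, $\|\theta^*\|$ and $\|\nabla f_v(\theta^*)\|$ are $\mathcal O(1)$.

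By (13), (14) and $\varphi\le c_0^2\varsigma^2$,
$$\mathbb E_v\|\nabla f_v(\theta)-\nabla F(\theta)\|^2\le\varsigma^2\big(2B^2+8M^2c_0^2\|\theta\|^2\big).$$
Averaging $n$ consecutive observations multiplies this bound by at most $\min(1,2N/n)$ in case (a), and by at most $2/((1-\rho)n)$ in case (b). In both cases the result is $\mathcal O(n^{-2\sigma})(1+c_0^2\|\theta\|^2)$.

Replacing $f_v(\theta)$ by $r^2f_v(\theta/r)$ preserves the curvature bounds. It multiplies $\theta^*$ and the gradients at the minimizer by $r$, and turns the last bound into $\mathcal O(n^{-2\sigma})(r^2+c_0^2\|\theta\|^2)$. For small constants $r$ and $c_0$, all conditions of the theorem hold. This rescaling multiplies the risk by $r^2$, so we omit it below.

**Step 6: indistinguishability.** Draw a Haar-distributed orthogonal map $O$ of $\mathcal H$, independently of the chain, and give the estimator the losses $f_{v_i}\circ O^{-1}$. For each $O$ this is an admissible problem, with minimizer $O\theta^*$.

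Condition on a path in $\mathcal E$. Let $U$ be the reflection in the hyperplane orthogonal to $\varsigma a-\sum_{v\in\mathcal S}z_v$. For $v\in\mathcal S$, this vector lies in $V_v$ by (12) and is orthogonal to $w_v$. So $U$ fixes $w_v$ and preserves $V_v$ and $\mathcal A_v$.

Let $\tilde U$ act by the tensor powers of $U$ on $\sum_{v\in\mathcal S}\mathcal H_v$, and as the identity on the orthogonal complement. Then $f_v\circ\tilde U=f_v$ for all $v\in\mathcal S$. The maps $O$ and $O\tilde U$ have the same conditional law and generate the same data. The conditional risk of any estimator is therefore at least $\frac14\|\theta^*-\tilde U\theta^*\|^2$.

By (12),
$$t:=\langle a,Ua\rangle=1-\frac{2\varsigma^2}{\varsigma^2+|\mathcal S|}\in[0,\,1-N^{-2\sigma}].$$
Also $\|\theta^\circ-\tilde U\theta^\circ\|^2=2\sum_p(c_p^\circ)^2(1-t^p)$. By (11), $c^\circ$ is within $\mathcal O(\varepsilon)$ of $x^*+g^*/M$, whose coordinates are at least $x_p^*$. Together with (15), this gives
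$$\|\theta^*-\tilde U\theta^*\|\ge\Big(2(1-e^{-1})\sum_{p\ge N^{2\sigma}}p^{-1-\omega}\Big)^{1/2}-\mathcal O(\varepsilon)\ge\tfrac12N^{-\sigma\omega}$$
when $c_0$ is small.

Since $\mathbb P(\mathcal E)\ge1/e$, the risk averaged over $O$ is at least $cN^{-2\sigma\omega}$. The same bound then holds for some fixed $O$. ∎

### A.6 Proof of Proposition 1

Use the stream of Step 2 above, with $k=1$ and $\varphi=c_0^2/N^2$. For a small constant $r>0$, let
$$f_v(\theta)=\tfrac\mu2(\langle a,\theta\rangle-r)^2-\tfrac\ell2\|E_v\theta\|^2+\tfrac L2\|\theta-P_v\theta\|^2-r\varsigma\langle z_v,\theta\rangle .$$
By (13), the Hessian of $F$ is $\mu$ along $a$, and at least $L-M\varphi\ge\mu$ on $a^\perp$ when $c_0$ is small. Hence $\theta^*=ra+\mathcal O(c_0/N)$. The variance of $\nabla f_v(\theta)$ is at most $2M^2\varphi\|\theta\|^2+2r^2\varsigma^2$. As in Step 5, the problem is admissible for small $r$ and $c_0$.

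On $\mathcal E$, the iterates stay in $\operatorname{span}(a,z_v:v\in\mathcal S)$. There every observed loss has curvature $\mu$ along $a$ and $-\ell$ along the vectors $z_v$. With $\pi_t=\prod_{i\le t}(1-\gamma_i\mu)$, we obtain
$$\langle a,\theta_t\rangle=r(1-\pi_t),\qquad\sum_{v\in\mathcal S}\langle z_v,\theta_t\rangle=\frac{r\varsigma}\ell\Big(\prod_{i\le t}(1+\gamma_i\ell)-1\Big).$$

For $\gamma\in[0,1/L]$, concavity of the logarithm gives
$$\log(1+\gamma\ell)\ge\gamma L\log\Big(1+\frac\ell L\Big),\qquad-\log(1-\gamma\mu)\le\gamma L\log\frac L{L-\mu}.$$
Therefore $\prod_{i\le t}(1+\gamma_i\ell)\ge\pi_t^{-\beta}$, where $\beta=1/\omega_0-1$.

Let $\bar\theta$ be a convex combination of the iterates, and let $\bar\pi$ be the same combination of the numbers $\pi_t$. Jensen's inequality, the Cauchy–Schwarz inequality and (12) give
$$\|\bar\theta-ra\|\ge r\max\Big\{\bar\pi,\ \frac{N^{-\sigma}}\ell\big(\bar\pi^{-\beta}-1\big)\Big\}\ge r\min\{2^{-1/\beta},\ell^{-1}\}\,N^{-\sigma\omega_0}.$$
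The last step follows by separating the cases $\bar\pi\ge2^{-1/\beta}N^{-\sigma\omega_0}$ and $\bar\pi<2^{-1/\beta}N^{-\sigma\omega_0}$. Taking $c_0$ small and using $\mathbb P(\mathcal E)\ge1/e$ completes the proof. ∎
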